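\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\constraint}[1]{\mbox{\sc #1}}
\newcommand{\regular}{\constraint{Regular}\xspace}
\newcommand{\CFG}{\constraint{Grammar}\xspace}
\newcommand{\edit}{\constraint{EditDistance}\xspace}
\newcommand{\pair}{\constraint{Formula-Pair}\xspace}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\mac}[1]{\mathrm{#1}}
\newcommand{\calU}{\ensuremath{\mathcal{U}}\xspace}
\newcommand{\Ot}{\tilde{O}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Global Grammar Constraints with Few Free Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how the cost of propagating a \CFG constraint on $n$ variables
depends on how many of them are unassigned. For a fixed deterministic
context-free language, and domains that admit $H$ complete assignments,
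we enforce domain consistency in $\Ot(\min\{nH,\,n^2+H,\,n^3\})$ time.
For one fixed simple grammar, the exponent is optimal up to $H=n^2$
under the moderate-dimension Orthogonal Vectors conjecture. For larger
$H$ it is optimal among combinatorial algorithms under the combinatorial
Clique hypothesis. For a fixed input-driven grammar and $h\geq1$
unassigned variables, we give an $\Ot(nh+h^{\omega+\eps})$ propagator,
whose exponent is optimal under the Orthogonal Vectors and Clique
hypotheses. Finally, we decide in $\Ot(n^2)$ time whether a string is
within two edits of a fixed deterministic language. Under the same two
hypotheses, one edit can require exponent $2$ and three edits exponent
$\omega$.
\end{abstract}
\sloppy

\section{Introduction}

Repairing a roster or filling the blanks in a program means choosing a
few letters of a long string so that it obeys a grammar. Such
requirements are modelled by the \regular constraint of
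Pesant~\cite{pesant} and by the \CFG constraint of
Sellmann~\cite{sellmann} and Quimper and Walsh~\cite{qw}. Similar
completion problems arise when decoding from language
models~\cite{mundler}. Katsirelos, Maneth, Narodytska and
Walsh~\cite{kmnw} asked whether grammars that are easy to parse are also
easy to propagate. They gave a quadratic propagator for linear grammars,
but proved that determinism does not help: for simple grammars,
detecting disentailment is as hard as general context-free parsing. The
latter takes $O(n^{\omega+\eps})$ time~\cite{valiant}, where $\omega$ is
the exponent of matrix multiplication, and a smaller exponent would
speed up clique detection~\cite{abv}. Their reduction may leave all $n$
variables unassigned. When none is unassigned, a deterministic parser
answers in linear time.

In this paper we ask how many unassigned variables it takes to lose the
benefit of determinism. Let $h$ be their number and $H$ the product of
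the domain sizes. The best earlier bound that we know is the smaller of
$O(nH)$, from parsing every assignment, and the bound for unrestricted
grammars. Our first contribution is a propagator that runs in
$\Ot(n^2+H)$ time, together with conditional lower bounds
(Table~\ref{t:summary}). Parsing every assignment turns out to be
essentially optimal until $H=n$. The exponent then stays at $2$ until
$H=n^2$, and at $H=n^3$ the problem already captures clique detection.
Thus $3\log_2 n$ two-valued variables give the conditional hardness that
was previously obtained with $n$ variables. Our second contribution
concerns input-driven (visibly pushdown) grammars. Here the dependence
on $h$ is polynomial, and we give conditionally matching upper and lower
bounds on the exponent. Lastly, we apply the same tools to the \edit
constraint. Under our hypotheses, testing whether a string is within
$0,1,2,3,\ldots$ edits of a deterministic language has worst-case
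exponent $1,2,2,\omega,\ldots$

\begin{table}[tb]
\begin{center}
{\small
\caption{\label{t:summary} Exponent of $n$ in the time to propagate a
fixed grammar. The upper bounds are unconditional and hold for every
grammar in the class. Each lower bound holds for some grammar in the
class. The Pair hypothesis follows from the moderate-dimension
Orthogonal Vectors conjecture.}
\begin{tabular}{|l|l|c|l|}
\hline
Class & Range & Exponent & Optimal under \\
\hline
deterministic, $H\leq n^c$ & $0<c\leq1$ & $1+c$ & Pair \\
 & $1\leq c\leq2$ & $2$ & Pair \\
 & $c>2$, combinatorial & $\min\{c,3\}$ & combinatorial Clique \\
 & $c\geq3$ & $\omega$ & Clique \\
\hline
input-driven, $h\leq n^c$ & $0<c\leq1$ & $\max\{1+c,c\omega\}$ &
Pair and Clique \\
\hline
\end{tabular}}
\end{center}
\end{table}

\section{Background}

We use standard notions of formal language theory~\cite{hu}. A
context-free grammar $G$ over terminals $T$ is \emph{deterministic} if a
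deterministic push-down automaton accepts $L(G)$. This covers all
$LL(k)$ and $LR(k)$ grammars. It is \emph{simple} if every production is
$A\to a\gamma$, with $a\in T$ and $\gamma$ a string of non-terminals,
and no two productions share both $A$ and $a$. Simple grammars are
deterministic. A grammar is \emph{linear} if no right-hand side has two
non-terminals. It is \emph{input-driven} if $T$ is split into opening,
closing and neutral letters and every production is $A\to\varepsilon$,
$A\to tB$ with $t$ neutral, or $A\to aBbC$ with $a$ opening and $b$
closing. These grammars generate exactly the visibly pushdown languages
that consist of \emph{balanced} strings, in which opening and closing
letters nest like brackets~\cite{am}.

A \emph{solution} of $\CFG([X_1,\ldots,X_n],G)$ is a string of $L(G)$
whose $i$-th letter lies in the non-empty domain $D(X_i)\subseteq T$ for
every $i$. \emph{Detecting disentailment} means deciding whether there
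is no solution. Enforcing \emph{domain consistency} means removing every
value that occurs in no solution. A variable is \emph{ground} if its
domain is a singleton and \emph{free} otherwise. We write $h$ for the
number of free variables and $H=\prod_i|D(X_i)|$, so $h\leq\log_2H$.
Throughout, the grammar is fixed, time is measured on a word RAM, $\Ot$
hides factors polylogarithmic in $n$, and $\eps>0$ is an arbitrary
constant.

Our lower bounds are reductions from two problems. In
\pair~\cite{ab}, we are given a Boolean formula $F(x,y)$ and two lists
$x_0,\ldots,x_{M-1}$ and $y_0,\ldots,y_{M-1}$ of bit vectors, and ask
whether some $F(x_i,y_j)$ is true. The \emph{Pair hypothesis} says that
for no $\eps>0$ can this be decided in $M^{2-\eps}|F|^{O(1)}$ time.
Taking $F$ to test orthogonality shows that it follows from the
moderate-dimension Orthogonal Vectors conjecture~\cite{gikw}. Its
failure would also give, for some $\delta>0$, a $(2-\delta)^v$ time
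satisfiability test for fan-in two circuits with $v$ inputs and depth
$\delta v$, by splitting the inputs in half as in~\cite{ahvw}. We do not
assume the Strong Exponential Time Hypothesis; see~\cite{lampis} for the
current standing of such assumptions.

The \emph{Clique hypothesis} says that there is no $\eps>0$ such that,
for all large $k$, a $3k$-clique in a graph with $v$ vertices can be
detected in $O(v^{(\omega-\eps)k})$ time. Its \emph{combinatorial}
version has $3$ in place of $\omega$ and concerns algorithms that avoid
fast matrix multiplication. As usual this notion is informal, and the
formal content of such a bound is the reduction. Abboud, Backurs and
Vassilevska Williams~\cite{abv} give a fixed context-free grammar that
cannot be parsed in $O(n^{\omega-\eps})$ time unless the Clique
hypothesis fails.

\section{Deterministic Context-Free Grammars}

In this section we show that, after nearly quadratic preprocessing, an
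assignment can be tested without reading its ground part again. As in
Cook's simulation of push-down automata~\cite{cook} and the suffix
parser of Nederhof and Bertsch~\cite{nb}, we tabulate what the automaton
does from each position, state and top symbol. The additional difficulty
is that one ground stretch may pop a long string pushed by another, in
an alignment that depends on the assignment. There may be quadratically
many such strings and linearly many places from which to pop them, so a
complete table would be cubic. We use the fact that, read from the
bottom upwards, all these strings are paths in one forest of linear
size.

\begin{lemma}\label{l:dict}
Let $G$ be a fixed deterministic grammar and $W$ a set of non-empty
strings of total length $m\geq2$. After $O(m^2\log m)$ preprocessing,
one can decide in $O(k\log m)$ time whether the concatenation of $k$
given members of $W$ is in $L(G)$.
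\end{lemma}
\begin{proof}
We take a deterministic push-down automaton in the following standard
form. A step inspects the state, the next letter and the top symbol,
changes the state, and does exactly one of three things: it consumes the
letter, pushes a symbol, or pops a symbol. The bottom symbol is never
popped. A string $u$ is in $L(G)$ iff the automaton consumes $u\$$ and
is then in an accepting state. We add the end marker $\$$ to $W$.

If from some state, letter and top symbol the automaton never consumes
the letter or pops that symbol, we redirect it to a rejecting state that
consumes all input. One of the two events now always happens within a
constant number of steps. The first raises the stack by at most a
constant and the second lowers it by one. Hence a run over at most $m$
letters that starts with one stack cell has $O(m)$ steps.

A \emph{cursor} $r$ consists of a word of $W$, the number of its letters
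consumed so far, and a state. A \emph{surface} $\sigma=(r,Z)$ is a
cursor together with a stack symbol. There are $O(m)$ of each. Run the
automaton from $\sigma$ until it pops $Z$ or has consumed the whole
word. In the first case, let $\delta(r,Z)$ be the cursor just after the
pop. In the second case, leave $\delta(r,Z)$ undefined, and let
$\mac{state}(\sigma)$ and $\mac{stack}(\sigma)$ be the final state and
the final stack, read upwards from $Z$. If this stack has a second cell,
let $\mac{up}(\sigma)$ be the surface just after that cell was pushed.
Since the cell survives to the end of the word,
\[
\mac{stack}(\sigma)=Z\;\mac{stack}(\mac{up}(\sigma)).
\]
Direct simulation computes all of this in $O(m^2)$ time.

For $2^t\leq|\mac{stack}(\sigma)|$, the \emph{block} $(\sigma,t)$ stands
for the lowest $2^t$ cells of $\mac{stack}(\sigma)$. Every single symbol
is a block, by taking a cursor at the end of its word. There are
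$O(m\log m)$ blocks. The lower half of $(\sigma,t+1)$ is $(\sigma,t)$
and its upper half is $(\mac{up}^{2^t}(\sigma),t)$. For a block $b$, let
$\delta(r,b)$ be the cursor reached from $r$ just after popping all of
$b$. It is undefined if the word ends first. We tabulate the maps
$\mac{up}^{2^t}$ by doubling. We then tabulate $\delta$ on blocks, by
applying it to the upper half and then to the lower half. This takes
$O(m^2\log m)$ time.

To answer a query we keep the stack as a list of blocks. Let $r$ be the
current cursor and $b$ the top block. There are three cases.
\begin{enumerate}
\item If $\delta(r,b)$ is defined, we remove $b$ and move to that
cursor.
\item Otherwise, if $b$ has more than one cell, we replace it by its
halves.
\item Otherwise $b$ is a symbol $Z$. We replace it by
$\mac{stack}(r,Z)$, cut into $O(\log m)$ blocks using the maps
$\mac{up}^{2^t}$, and start the next word in $\mac{state}(r,Z)$.
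\end{enumerate}
This follows the run exactly. After a split, one of the two halves is
not popped completely within the current word, so any further split in
this word applies to a shorter block. Each word therefore creates
$O(\log m)$ blocks. As every step removes a block, the query takes
$O(k\log m)$ time.
\qed
\end{proof}

\begin{theorem}\label{t:det}
For a fixed deterministic grammar $G$, domain consistency on
$\CFG([X_1,\ldots,X_n],G)$ can be enforced by a combinatorial algorithm
in $\Ot(\min\{nH,\,n^2+H,\,n^3\})$ time. If $H\leq n^{O(1)}$, it can
also be enforced in $O(n^{\omega+\eps})$ time.
\end{theorem}
\begin{proof}
Parsing every assignment and marking the values of each solution takes
$O(nH)$ time. The propagators of~\cite{sellmann,qw} take $O(n^3)$ time.
For the middle term we may thus assume $H\leq n^3$, so $h=O(\log n)$.
Let $W$ consist of the single letters and the maximal stretches of
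ground variables. Every assignment is a concatenation of at most $2h+1$
members of $W$. By Lemma~\ref{l:dict}, we can test all assignments and
mark the values of the free variables in $O((n^2+hH)\log n)$ time. For
the last claim, we test each of the $O(\log n)$ values of free variables
separately. Each test is a disentailment test, which reduces to
parsing~\cite[Theorem~2]{kmnw} and so takes $O(n^{\omega+\eps/2})$
time~\cite{valiant}.
\qed
\end{proof}

\section{Simple Context-Free Grammars}

We next show that all three terms of Theorem~\ref{t:det} are needed,
under our hypotheses, even for a simple grammar. The reduction
in~\cite{kmnw} spends a variable on each step of a derivation. Ours
spends $\log_2M$ variables to write a number below $M$ on the stack in
unary. This number either shifts one list against another or selects an
entry of a list. The use of branching programs in such reductions is due
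to~\cite{ahvw}, and the arrangement of three lists of cliques is due
to~\cite{abv}.

\begin{theorem}\label{t:hard}
There is a fixed simple grammar $G^*$ for which the following instances
of the \CFG constraint, with domains of size at most two, can be
constructed.
\begin{enumerate}
\item[(a)] Given an instance of \pair with $M$ a power of two, and a
power of two $\Delta\leq M$: in $(M^2/\Delta)|F|^{O(1)}$ time, an
instance with $n\geq M^2/\Delta$ and $H=\Delta$ that has a solution iff
some pair satisfies $F$.
\item[(b)] Given a graph with $v$ vertices, a constant $k$, the least
power of two $M\geq v^k$, and $n_0\geq M$: in $n_0v^{O(1)}$ time, with
exponent independent of $k$, an instance with $n\geq n_0$ and $H=M^3$
that has a solution iff the graph has a $3k$-clique.
\end{enumerate}
Part (a) also holds for a fixed grammar that is both linear and
deterministic.
\end{theorem}
\begin{proof}
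We define a deterministic push-down automaton \calU that treats its
input as a program, write a program for each part, and then turn \calU
into a simple grammar.

We use Barrington's theorem~\cite{barrington}, applied after balancing
the formula~\cite{spira}, in the following form. For a formula $F(x,y)$
there are $\ell=|F|^{O(1)}$ and maps $\alpha_1,\ldots,\alpha_\ell$ and
$\beta_1,\ldots,\beta_\ell$ into the symmetric group $S_5$, computable
in $|F|^{O(1)}$ time, such that
\[
\alpha_1(x)\beta_1(y)\cdots\alpha_\ell(x)\beta_\ell(y)\neq1
\quad\mbox{iff}\quad F(x,y)\mbox{ is true.}
\]
Let $\lambda=\ell+1$, and let $\Gamma$ be $S_5$ with an absorbing
element $0$ added.

\smallskip\noindent\emph{The automaton.}
The stack of \calU holds elements of $\Gamma$ above a bottom symbol
$\bot$. Its state consists of a mode (on, off or seek), a register
$g\in\Gamma$ and a score in $\{0,1,2,3\}$. Initially the mode is on,
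$g=1$ and the score is $0$. It makes one move per letter, as follows,
where $\alpha,\beta$ range over $\Gamma$. Except for $\ins{end}_t$, a
letter whose condition fails does nothing.
\begin{itemize}
\item $\ins{on}$, $\ins{off}$ and $\ins{seek}$ set the mode, and
$\ins{nop}$ does nothing.
\item $\ins{push}_\alpha$, in mode on, pushes $\alpha$.
\item $\ins{pop}_\beta$, in mode on with top symbol $\alpha\neq\bot$,
pops it and sets $g$ to $g\alpha\beta$.
\item $\ins{test}$, in mode on, adds one to the score (up to $3$) if
$g\notin\{0,1\}$, and in any case resets $g$ to $1$.
\item $\ins{next}$, in mode on, switches to off. In mode seek with top
symbol $\alpha\neq\bot$, it pops that symbol, and switches to on if
$\alpha\neq0$.
\item $\ins{end}_t$, for $t\in\{1,3\}$, pops $\bot$ and enters the
initial state if $\bot$ is on top and the score is at least $t$.
Otherwise the run is rejected.
\end{itemize}
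Acceptance is by empty stack. We write $?$ for a variable with domain
$\{\ins{on},\ins{off}\}$, and define
\begin{align*}
\mac{Put}(x)&=\ins{push}_0\,\ins{push}_{\alpha_\ell(x)}\cdots
  \ins{push}_{\alpha_1(x)},\\
\mac{Cmp}(y)&=\ins{pop}_{\beta_1(y)}\cdots\ins{pop}_{\beta_\ell(y)}\,
  \ins{test}\;\ins{pop}_0\,\ins{test},\\
\mac{Rep}(2^t,u)&={?}\,u\;{?}\,u^2\;{?}\,u^4\cdots{?}\,u^{2^{t-1}}\,
  \ins{on}.
\end{align*}
In mode on with $g=1$, the program $\mac{Cmp}(y)$ removes $\lambda$
symbols and restores $g=1$. If these are the symbols pushed by
$\mac{Put}(x)$, it scores once if $F(x,y)$ is true and not at all
otherwise. If one of the first $\ell$ symbols is $0$, it does not score.
For a string $u$ of push letters, the $2^t$ assignments of
$\mac{Rep}(2^t,u)$ execute $u$ exactly $0,1,\ldots,2^t-1$ times.

\smallskip\noindent\emph{Part (a).}
Take list indices modulo $M$ and let $R=M+M^2/\Delta$. Define
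\[
\mac{Left}=\mac{Put}(x_{R-1})\cdots\mac{Put}(x_0),\qquad
\mac{Right}=\prod_{p=0}^{R-1}
 \mac{Cmp}\bigl(y_{p+\Delta\lfloor p/M\rfloor}\bigr).
\]
Suppose that \calU executes $\mac{Left}$, pushes $z$ zeros, and executes
$\mac{Right}$. We claim:
\begin{quote}
$(\ast)$ If the score is positive for some $z\geq0$, then some pair
satisfies $F$. If some pair satisfies $F$, then the score is positive
for some $z=d\lambda$ with $0\leq d<\Delta$.
\end{quote}
For the first statement, a comparison that scores begins by popping
$\ell$ consecutive non-zero symbols. These can only be
$\alpha_1(x_i),\ldots,\alpha_\ell(x_i)$ for some $i$, so it evaluates
$F$ on a pair from the lists. For the second, let $z=d\lambda$ and
$p=eM+i$ with $1\leq e\leq M/\Delta$ and $0\leq i<M$. Since $p>d$,
comparison $p$ evaluates $F(x_{i-d},y_{i+e\Delta})$. The difference
$e\Delta+d$ of the indices takes every value modulo $M$, and $i$ is
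arbitrary, so every pair is evaluated for some $d$.

Exactly $z$ symbols remain above $\bot$ after $\mac{Right}$. By $(\ast)$
the required instance is
\[
\mac{Left}\;\;\mac{Rep}(\Delta,\ins{push}_0^{\lambda})\;\;\mac{Right}\;\;
\ins{pop}_0^{\Delta\lambda}\;\ins{end}_1 .
\]
Its length is $\Theta(\lambda M^2/\Delta)$ and it has $\Delta$
assignments. All of them lie in the regular set of strings in which no
$\ins{push}$ comes after a $\ins{pop}$ or a $\ins{next}$. Restricted to
this set, \calU is a deterministic one-turn automaton, so its language
is linear~\cite{gs}. This proves the last sentence of the theorem.

\smallskip\noindent\emph{Part (b).}
If the graph has no $k$-clique, we may replace it by a $k$-clique.
List its $k$-cliques as $K_0,\ldots,K_{M-1}$, with repetitions. Let
$x_p$ be the characteristic vector of $K_p$, and $y_p$ that of the
common neighbours of $K_p$. Let $F$ be a formula of size $O(v)$ for
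inclusion of the first set in the second. Then $F(x_p,y_q)$ is true iff
$K_p\cup K_q$ is a $2k$-clique. For strings $u_p$ of $\ins{push}$,
$\ins{pop}$ and $\ins{test}$ letters, define
\[
\mac{Sel}_p(u_p)=\ins{on}\;\ins{push}_1\;\mac{Rep}(M,\ins{push}_0)\;
\ins{seek}\;\prod_{p=0}^{M-1}(\ins{next}\;u_p).
\]
If $d$ zeros are pushed, the first $d$ letters $\ins{next}$ remove them.
The following one removes the $1$ and switches to on, and the one after
that, if any, switches to off. So exactly $u_d$ is executed, on the
stack that was present before the selection. The instance is
\begin{align*}
&\ins{nop}^{n_0}\;
\mac{Sel}_p\bigl(\mac{Put}(x_p)\mac{Put}(x_p)\bigr)\;
\mac{Sel}_q\bigl(\mac{Cmp}(y_q)\mac{Put}(x_q)\bigr)\\
&\qquad\mac{Sel}_r\bigl(\mac{Cmp}(y_r)\mac{Cmp}(y_r)\bigr)\;\ins{end}_3 .
\end{align*}
It has length $n_0+O(M\lambda)$ and $M^3$ assignments. The assignment
that selects $p,q,r$ is accepted iff $F(x_p,y_q)$, $F(x_q,y_r)$ and
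$F(x_p,y_r)$ are all true, that is, iff $K_p\cup K_q\cup K_r$ is a
$3k$-clique.

\smallskip\noindent\emph{The simple grammar.}
A simple grammar has no state, so we store the state in the position
reached in the input. Number the states $1,\ldots,s$, with $1$ initial.
Add terminals $\#_1,\ldots,\#_s$, and encode each letter $a$ as
$\#_1\cdots\#_s\,a$. The non-terminals of $G^*$ are the stack symbols
$Z$, the pairs $[Z,q]$ and a symbol $C$. The start symbol is $\bot$. For
all $Z$ and $q$ we have
\[
C\to\#_q,\qquad Z\to\#_q\,C^{s-q}\,[Z,q].
\]
If \calU, in state $q$ on letter $a$, replaces the top symbol $Z$ by
$\gamma$ (written top first) and enters $q'$, we add
$[Z,q]\to a\,C^{q'-1}\gamma$. This grammar is simple. By induction on
$|u|$, the leftmost derivation that produces the encoding of $u$ is left
with the non-terminals $C^{q-1}\gamma$, where $q$ and $\gamma$ are the
state and stack of \calU after $u$; and it exists iff that run does.
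Hence $G^*$ generates the encoding of $u$ iff \calU accepts $u$.
Encoding the two instances multiplies $n$ by a constant and adds only
ground variables.
\qed
\end{proof}

\begin{corollary}\label{c:det}
Fix $c>0$, and consider detecting disentailment for $G^*$ on instances
with $H\leq n^c$.
\begin{enumerate}
\item Under the Pair hypothesis, no algorithm takes
$O(n^{\min\{1+c,2\}-\eps})$ time.
\item If $c>2$ then, under the combinatorial Clique hypothesis, no
combinatorial algorithm takes $O(n^{\min\{c,3\}-\eps})$ time.
\item If $c\geq3$ then, under the Clique hypothesis, no algorithm takes
$O(n^{\omega-\eps})$ time.
\end{enumerate}
\end{corollary}
\begin{proof}
We may take $\eps$ so small that each exponent is at least $1$. For the
first claim it suffices to treat $c\leq1$. Repeat vectors until $M$ is a
power of two, and let $\Delta$ be the largest power of two not exceeding
$M^{2c/(1+c)}$. Part~(a) gives
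$M^{2/(1+c)}\leq n\leq M^{2/(1+c)}|F|^{O(1)}$ and $H\leq n^c$. We would
thus solve \pair in $M^{2-2\eps/(1+c)}|F|^{O(1)}$ time. For the second
claim it suffices to treat $c\leq3$. Part~(b) with
$n_0=\lceil M^{3/c}\rceil$ gives $H\leq n^c$, and we would detect
$3k$-cliques in $v^{(3-3\eps/c)k+O(1)}$ time. For the third, $n_0=M$
gives $v^{(\omega-\eps)k+O(1)}$ time. For large $k$ these bounds
contradict the respective hypotheses.
\qed
\end{proof}

The first claim holds equally for the linear grammar of
Theorem~\ref{t:hard}. Under the Pair hypothesis, the quadratic
propagator of~\cite{kmnw} therefore has the optimal exponent even when
the language is deterministic and only $\log_2n$ variables are free.

\section{Input-Driven Grammars}

Theorem~\ref{t:hard} relies on a single variable changing the height of
the stack by a large amount. In an input-driven grammar each letter
changes it by at most one. We show that this removes the exponential
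dependence on $h$.

The closest earlier work is on correcting $k$ errors in a string of
brackets. Backurs and Onak~\cite{bo} contract matched factors to leave
few valleys. Fried et al.~\cite{fried} split only near valleys and adapt
Valiant's recursion, obtaining $O(n+k^{4.55})$ randomized time. Their
problem differs from ours, as the language is the Dyck language and the
positions of the errors are unknown. We borrow these three ideas. The
new ingredient is Lemma~\ref{l:count}, which shows that the matrix
products in the recursion are no more expensive in total than for a
string of length $O(h)$.

We first contract the ground variables. The \emph{type} of a balanced
string $u$ is the relation $\tau(u)=\{(A,C)\mid A\Rightarrow^*uC\}$ on
non-terminals. A balanced string factors uniquely into neutral letters
and strings $au'b$ with $a$ opening, $u'$ balanced and $b$ closing. A
derivation $A\Rightarrow^*uC$ produces one such factor at each step
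along its rightmost branch. Hence $\tau(uu')=\tau(u)\tau(u')$. Also
$B\Rightarrow^*u$ iff $(B,B')\in\tau(u)$ for some production
$B'\to\varepsilon$. So $\tau(u)$ determines whether $u\in L(G)$, and
together with $a$ and $b$ it determines $\tau(aub)$. We call the latter
operation \emph{wrapping}.

Each maximal ground stretch can be written as
\[
(u_1b_1)\cdots(u_pb_p)\;u_0\;(a_1u'_1)\cdots(a_qu'_q),
\]
where the $b_i$ are closing, the $a_i$ are opening, and the $u_i$ and
$u'_i$ are balanced and possibly empty. We replace each $u_ib_i$ by a
closing \emph{token}, $u_0$ by a neutral token, and each $a_iu'_i$ by an
opening token. A token records its letter, if any, and the type of its
balanced part, which is all that products and wrapping need. One pass
with a stack does this in linear time. Each free variable is a token as
well, with several possible values.

Call the free variables and the neutral tokens \emph{special}. There are
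at most $2h+1$ of them. Number the gaps around the tokens $0,\ldots,n'$,
where $n'=O(n)$. The special tokens cut the gaps into consecutive
\emph{groups}. The tokens between the gaps of one group are all opening
or all closing. We append empty groups until their number $m=O(h+1)$ is
a power of two. Gaps $i<j$ are \emph{partners} if some assignment makes
the tokens between them balanced. Partners always lie in different
groups.

\begin{lemma}\label{l:count}
Every gap has $O(m)$ partners. Moreover, let $K$ consist of $s$
consecutive groups, and call a gap of $K$ a \emph{pivot} if it has a
partner to the left of $K$ and a partner to the right of $K$. For every
$t\geq s$, all the pivots together have $O(t)$ partners in the $t$
groups after $K$, and $O(t)$ partners in the $t$ groups before $K$.
\end{lemma}
\begin{proof}
By symmetry we count only partners to the right. Let $\mac{ht}(p)$ be
the number of ground opening tokens before gap $p$ minus the number of
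ground closing ones. Let $\mac{sp}(p)$ be the number of special tokens
before $p$, and put $\phi=\mac{ht}-2\,\mac{sp}$. Under any assignment,
the excess of opening over closing tokens between gaps $p<p'$ differs
from $\mac{ht}(p')-\mac{ht}(p)$ by at most $\mac{sp}(p')-\mac{sp}(p)$.
For partners $i<j$ we therefore have
\begin{equation}\label{e:near}
|\phi(j)-\phi(i)|\leq3\,(\mac{sp}(j)-\mac{sp}(i)).
\end{equation}
We also have
\begin{equation}\label{e:drop}
\phi(j)<\phi(p)\quad\mbox{for all }i\leq p<j.
\end{equation}
Indeed, under some assignment the tokens between $p$ and $j$ form a
suffix of a balanced string, so their excess is at most $0$. If one of
them is special, then $\phi(j)-\phi(p)$ is strictly below this excess,
since $\phi$ counts each special token as $-2$. If none is special, they
are all of one kind, and so all closing.

By (\ref{e:near}) and (\ref{e:drop}), the right partners of a gap have
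distinct values of $\phi$ in an interval of length $O(m)$. This proves
the first statement.

Now let $k<k'$ be pivots. As $k'$ lies between $k$ and a right partner
of $k$, we have $\mac{ht}(k')\geq\mac{ht}(k)-s$. As $k$ lies between
$k'$ and a left partner of $k'$, we have
$\mac{ht}(k)\geq\mac{ht}(k')-s$. Thus $|\phi(k)-\phi(k')|\leq3s$. By
(\ref{e:near}), the partners of pivots in the next $t$ groups have
values of $\phi$ in an interval of length $O(t)$. If $j<j'$ are two of
them, then $j$ lies between $j'$ and the pivot that is a partner of
$j'$. So $\phi(j')<\phi(j)$ by (\ref{e:drop}), and there are $O(t)$ such
partners.
\qed
\end{proof}

\begin{theorem}\label{t:vpl}
For a fixed input-driven grammar $G$ and $h\geq1$ free variables, domain
consistency on $\CFG([X_1,\ldots,X_n],G)$ can be enforced in
$O((nh+h^{\omega+\eps})\log n)$ time.
\end{theorem}
\begin{proof}
We run Valiant's algorithm on groups rather than gaps, and delete empty
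rows and columns before each product. Let $V[i,j]$ be the set of types
of the balanced strings that the tokens between gaps $i$ and $j$ can
form. Then $V[i,i]$ contains just the identity. For $i<j$, the set
$V[i,j]$ is the union of
\begin{enumerate}
\item[(i)] the types of the neutral values of token $j$, if $j=i+1$;
\item[(ii)] the types obtained by wrapping $V[i+1,j-1]$ in an opening
value of token $i+1$ and a closing value of token $j$, if $j\geq i+2$;
\item[(iii)] the sets of products $V[i,k]\,V[k,j]$ for $i<k<j$.
\end{enumerate}
In a non-empty term of kind (iii), $k$ is a partner of $i$ and of $j$,
so it lies in neither of their groups. Also, token $k$ has a value that
is not opening and token $k+1$ has one that is not closing, so $k$ is
the first or last gap of its group. By Lemma~\ref{l:count} there are
$O(nm)$ non-empty entries. We store only these, in search trees by row
and by column.

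\smallskip\noindent\emph{Order of evaluation.}
We collect terms in a table $Q$. At the start it receives the terms of
kind (i) and the wrappings of the entries $V[i,i]$. We follow Okhotin's
presentation~\cite{okhotin} of Valiant's recursion. For a range $I$ of
groups, let $I_1$ and $I_2$ be its left and right halves. To fill the
table on a range $I$ of several groups, we fill it on $I_1$ and on $I_2$
and call $\mac{Join}(I_1,I_2)$.

The call $\mac{Join}(I,J)$ takes two ranges of equal size, with $I$
before $J$, and computes $V[I,J]$. It has two preconditions. First, all
entries between the start of $I$ and the end of $J$, other than those of
$I\times J$, are final. Second, $Q[I,J]$ holds all terms of kind (iii)
with $k$ strictly between $I$ and $J$. On ranges of several groups it
performs
\[
\begin{array}{ll}
 & \mac{Join}(I_2,J_1);\\
\mbox{add }V[I_1,I_2]V[I_2,J_1]\mbox{ to }Q; & \mac{Join}(I_1,J_1);\\
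\mbox{add }V[I_2,J_1]V[J_1,J_2]\mbox{ to }Q; & \mac{Join}(I_2,J_2);\\
\mbox{add }V[I_1,I_2]V[I_2,J_2]\mbox{ and }V[I_1,J_1]V[J_1,J_2]
 \mbox{ to }Q;\quad & \mac{Join}(I_1,J_2).
\end{array}
\]
Each product supplies the split points that newly lie between the two
ranges, so both preconditions hold for each inner call. On single
groups, we take the non-empty entries $Q[i,j]$ of $I\times J$ from a
priority queue in order of increasing $j-i$. We make each one final as
$V[i,j]$ and add its wrapping to $Q[i-1,j+1]$, if that entry exists. All
terms of kind (iii) are present by the second precondition. The term of
kind (ii) is present because $V[i+1,j-1]$ is on the diagonal, is empty,
is final by the first precondition, or was handled earlier in this call.
Apart from the products, the total time is $O((nm+m^2)\log n)$.

\smallskip\noindent\emph{Cost of the products.}
Every product has the form $V[I,K]V[K,J]$ for three ranges of $s$ groups
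each, where $I$ or $J$ is the sibling of $K$ in the recursive halving.
By symmetry suppose that it is $I$. Among the at most $2s$ ends of
groups in $K$, we keep those with a non-empty entry in both factors.
They are pivots of $K$. We then keep only the rows and columns that have
a non-empty entry with a kept gap. By Lemma~\ref{l:count} with $t=s$,
there are $O(s)$ rows. Let there be $n_J$ columns. The product is a
constant number of Boolean products, one per pair of types. Cutting them
into square tiles, we build and multiply the matrices in
$O((1+n_J/s)\,s^{\omega+\eps/2}\log n)$ time.

For a fixed $K$, at most $m/s$ ranges $J$ occur. They are disjoint and
each occurs once. So $\sum_Jn_J=O(m)$, by Lemma~\ref{l:count} with
$t=m$. There are $m/s$ choices of $K$, and thus the products of size $s$
take $O((m/s)^2s^{\omega+\eps/2}\log n)$ time. Summing over the powers
of two $s\leq m$ gives $O(m^{\omega+\eps}\log n)$.

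\smallskip\noindent\emph{Pruning.}
Rules (i)--(iii) form an AND/OR circuit over the statements
$\rho\in V[i,j]$, whose inputs are the values of the tokens. A proof
tree for an accepting type in $V[0,n']$ chooses exactly one value for
each token. These values form a solution, and every solution arises in
this way. A value therefore occurs in a solution iff it can be reached
from an accepting type in $V[0,n']$ through true gates. As in the CYK
propagator~\cite{sellmann,qw}, we mark these gates from the top down.
We do so by replaying the computation backwards. Every use of an entry
follows every contribution to it, so its marks are complete when they
are needed. Suppose that a Boolean product $AB$ contributes to
statements whose marks form the matrix $C$. We then mark the true
entries of $A\wedge(CB^{\top})$ and of $B\wedge(A^{\top}C)$. These
products have the dimensions of $AB$ in another order, so the backward
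pass meets the same time bound. Finally we remove the unmarked values of
the free variables, or fail if $V[0,n']$ has no accepting type.
\qed
\end{proof}

Both terms of this bound are needed under our hypotheses.

\begin{theorem}\label{t:vplhard}
Fix $0<c\leq1$ and consider instances with $h\leq n^c$. Under the Pair
and Clique hypotheses, there is a fixed input-driven grammar for which
disentailment cannot be detected in $O(n^{\max\{1+c,\,c\omega\}-\eps})$
time.
\end{theorem}
\begin{proof}
Again take $\eps$ so small that the exponent is at least $1$. Suppose
first that $1+c\geq c\omega$. Declare the $\ins{push}$ letters opening,
the $\ins{pop}$ letters closing, and $\ins{test}$ and $\ins{nop}$
neutral. On these letters \calU stays in mode on and is a visibly
pushdown automaton. So an input-driven grammar generates the balanced
strings on which its final score is positive. Form the instance
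consisting of $\mac{Left}$, then $\Delta\lambda$ variables with domain
$\{\ins{push}_0,\ins{nop}\}$, then $\mac{Right}$, then $\Delta\lambda$
variables with domain $\{\ins{pop}_0,\ins{nop}\}$. By $(\ast)$ it has a
solution iff some pair satisfies $F$. Choose $\Delta$ as in
Corollary~\ref{c:det} and append $\ins{nop}$ letters until $h\leq n^c$.
Then $n\leq M^{2/(1+c)}|F|^{O(1)}$, and an $O(n^{1+c-\eps})$ algorithm
contradicts the Pair hypothesis.

If $c\omega>1+c$, we adapt the idea of~\cite[Theorem~1]{kmnw} and let
the free variables describe a derivation. Put the grammar of~\cite{abv}
in Greibach form with at most two non-terminals per right-hand side. Add
an opening letter $\langle$, a closing letter $\rangle$ and neutral
letters $\bullet$ and $\square$, and make the old terminals neutral.
Replace the productions $A\to a$, $A\to aB$ and $A\to aBC$ by $A\to aE$,
$A\to a\bullet B$ and $A\to a\langle B\rangle C$ respectively, and add
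$E\to\square E\mid\varepsilon$. Splitting off the leading $a$ with a
fresh non-terminal makes this grammar input-driven. A string
$a_1\cdots a_m$ is in the old language iff inserting one of
$\langle$, $\rangle$, $\bullet$ between each two neighbours can give a
string of the new one. This is an instance with $m-1$ free variables.
Appending letters $\square$ does not change the answer, and gives
$n=\Theta(m^{1/c})$ with $h\leq n^c$. An $O(n^{c\omega-\eps})$ algorithm
would then parse in $O(m^{\omega-\eps/c})$ time, contradicting the
Clique hypothesis.
\qed
\end{proof}

\section{The \edit Constraint}

The constraint $\edit({\bf X},{\bf Y},N)$ of~\cite{kmnw} requires that
at most $N$ insertions, deletions and substitutions turn ${\bf X}$ into
${\bf Y}$. It is combined there with \regular constraints. Suppose
instead that ${\bf Y}$ is a ground string $w$, and that ${\bf X}$ has
any length and is subject only to a deterministic grammar. We are then
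asking whether $N$ edits can repair $w$. Aho and Peterson~\cite{ap}
solve this in cubic time for every context-free grammar. Choosing the
position of an edit is like assigning $\log_2n$ two-valued variables,
and the exponents agree with the cases $c=N$ of Table~\ref{t:summary}.

\begin{theorem}\label{t:edit}
Fix $N$ and a deterministic grammar $G$. Whether a string of length $n$
is within edit distance $N$ of $L(G)$ can be decided in $O(n^2\log^3n)$
time if $N\leq2$, and in $O(n^{\omega+\eps})$ time in general.
Conversely, for each $N\geq1$ there is a fixed deterministic grammar for
which $O(n^{2-\eps})$ time is impossible under the Pair hypothesis and,
if $N\geq3$, $O(n^{\omega-\eps})$ time is impossible under the Clique
hypothesis.
\end{theorem}
\begin{proof}
Let $W$ contain the single letters and, for every $t$, the factors of
$w$ of length $2^t$ that end at a multiple of $2^t$. Their total length
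is $O(n\log n)$. There are $O(n^2)$ ways to make at most two edits. Each
result consists of at most three factors of $w$ and two letters, and so
of $O(\log n)$ members of $W$. Lemma~\ref{l:dict} gives the first bound.
For the second, the strings within distance $N$ of $L(G)$ are the image
of $L(G)$ under a finite transducer. They form a fixed context-free
language, to which~\cite{valiant} applies.

For the lower bounds, extend the alphabet of \calU by the letters $[$,
$]$, $\circ$, $\star$ and a separator $\diamond$. Let $L_N$ consist of
the strings with the following two properties. The separators cut the
string into $N$ sections, each with exactly one $\star$, which occurs in
a factor $[\star]$. And \calU accepts the string when $\star$ is read as
$\ins{on}$ and the other new letters as $\ins{nop}$. The first property
is regular, so $L_N$ is deterministic.

Our strings $w$ contain no $\star$, and contain brackets only in factors
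$[\circ]$. To reach $L_N$ in $N$ edits, every edit must create a
$\star$. None can be an insertion, since $[\,]$ is not a factor of $w$.
So a repair changes exactly one $[\circ]$ to $[\star]$ in each section.
For \pair we take $\Delta=M$ and
\[
w=([\circ]\,\diamond)^{N-1}\;\mac{Left}\;\ins{off}\;
([\circ]\,\ins{push}_0^\lambda)^{M-1}\,[\circ]\;\mac{Right}\;
\ins{pop}_0^{M\lambda}\,\ins{end}_1 .
\]
The choice in the last section pushes $d\lambda$ zeros for an arbitrary
$0\leq d<M$, so $(\ast)$ applies. For cliques we take the instance of
Theorem~\ref{t:hard}(b) without its initial $\ins{nop}$ letters. We
replace each $\mac{Sel}_p(u_p)$ by
$\ins{off}\prod_p([\circ]\,u_p\,\ins{off})$, put a separator between
consecutive selections, and prepend $([\circ]\,\diamond)^{N-3}$. Each
selection again executes exactly one $u_p$. In both cases
$|w|=O(M\lambda)$, and the bounds follow as in Corollary~\ref{c:det}.
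\qed
\end{proof}

\section{Conclusions}

Under the Pair and Clique hypotheses, the worst-case benefit of
determinism for the \CFG constraint is gone after $3\log_2n$ two-valued
variables. The loss is uneven: the first $\log_2n$ of them raise the
exponent from $1$ to $2$, and the next $\log_2n$ leave it unchanged.
Input-driven grammars behave better, and can be propagated in nearly
linear time with polylogarithmically many free variables. One range
remains open. For deterministic grammars and $n^2<H<n^3$ our bounds
match only for combinatorial algorithms, and we do not know whether fast
matrix multiplication can improve on $\min\{H,n^{\omega+\eps}\}$ there.
We have also not optimized the dependence on the size of the grammar.

\end{document}
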